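# When Does a Capped Support Vector Machine Ignore a Pure Noise Feature?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a convex loss, a ridge-penalized linear classifier gives zero population weight to every feature that is independent symmetric noise. Capping the loss destroys the usual proof of this fact. We ask whether the fact itself survives for the capped asymmetric elastic net SVM (CaENSVM) of Qi and Yang. For Gaussian noise features, we characterize the losses that ignore them under every data distribution by one differential inequality, strictly weaker than convexity. The probit loss satisfies it, while the sigmoid and ramp losses do not. For the CaENSVM we find the exact parameter region. If the quadratic weight is $\theta\le 1/2$, the cap must be at least $(3-\theta)/2+\theta^{-1/2}$. For arbitrary symmetric noise, the sharp threshold uniform in the asymmetry parameter is the larger of this number and $4$, for every $\theta$. The same threshold decides whether the intercept can be dropped on symmetric data. Without the quadratic term no cap is high enough, and one noise feature can raise the error from nearly $0$ to nearly $1/2$.

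## 1. Introduction

The support vector machine (SVM) [1] minimizes a ridge penalty plus an average loss of the margins. Many of its variants change the loss in order to resist noise.

One line of work addresses feature noise, beginning with the pinball loss of Huang et al. [2]. Another addresses label noise, which can defeat convex potentials [3]. It uses bounded losses such as the ramp loss [4], the correntropy loss [5] and the rescaled hinge loss [6]. Qi and Yang [7] joined the two lines by capping an asymmetric elastic net loss, and Du and Yang [8] later bounded a similar loss smoothly. In [7], stability to feature noise is supported by an approximate balance in the optimality conditions.

The simplest feature noise is an additional coordinate that is independent of everything else. A convex loss ignores such a coordinate when the sample is infinite. Does the CaENSVM? The answer depends sharply on the height of the cap and on the quadratic part of the elastic net. Our contributions are as follows.

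(i) We characterize the losses for which Gaussian noise features receive no weight at local minimizers and do not destroy strict ones (Theorem 1). The main tool is a Jensen inequality for nonconvex functions, in which additive noise is exchanged for a random rescaling.

(ii) We determine exactly which CaEN losses have this property. Outside that region even the global minimizers fail (Theorem 2). For the ramp loss the failure can amount to random guessing (Corollary 2).

(iii) We find the sharp cap, uniform in the asymmetry parameter, for arbitrary symmetric noise and for omitting the intercept (Theorem 3).

(iv) We deduce that the linear CaENSVM recovers the Bayes hyperplane in Gaussian models with an unknown link, and we bound its noise weights in finite samples (Corollaries 3 and 4).

Section 2 reviews the model and earlier results. Section 3 treats general losses, and Section 4 treats the CaENSVM. Section 5 evaluates the thresholds, and Section 6 concludes.

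## 2. Background

### 2.1. SVM with CaEN Loss

For $\theta,\tau\in[0,1]$ and $s>0$, the losses of [7] are

$$l_{aEN}(u)=\begin{cases}\frac\theta2u^2+(1-\theta)u,&u\ge0,\\ \tau\left(\frac\theta2u^2-(1-\theta)u\right),&u<0,\end{cases}\qquad l_{CaEN}=\min\{l_{aEN},s\}.$$

The CaENSVM minimizes $\frac12\|w\|^2+\frac cn\sum_i l_{CaEN}(1-y_iw^Tx_i)$. It has no intercept, and the features are centered instead. The case $\theta=\tau=0$ is the ramp loss.

In terms of the margin $m=1-u$, write $\psi(m)=l_{aEN}(1-m)$ and $\varphi=\min\{\psi,s\}$. The cap is inactive on an interval $(-A,B)$, where $A>-1$ and $B\ge A+2$, with $B=\infty$ if $\tau=0$. For $m\le1$ we have $\psi(m)=\frac\theta2m^2-m+1-\frac\theta2$, so

$$s=\tfrac\theta2(A^2-1)+A+1. \tag{1}$$

Put $d=2\theta-1$. In the sense of distributions,

$$\begin{aligned}\varphi'&=(\theta m-1)\mathbf 1_{(-A,1)}+\tau(\theta m-d)\mathbf 1_{(1,B)},\\ \varphi''&=\theta\mathbf 1_{(-A,1)}+\tau\theta\mathbf 1_{(1,B)}+(1+\tau)(1-\theta)\delta_1-(1+\theta A)\delta_{-A}-\tau(\theta B-d)\delta_B.\end{aligned}\tag{2}$$

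The last term is absent if $\tau=0$.

### 2.2. Irrelevant Features under Convex Losses

For a convex loss, Jensen's inequality shows that deleting independent centered noise from the margin cannot increase the risk. Li and Duan [9] used conditional Jensen to prove that convex criteria recover the direction of a single-index model under a misspecified link. Li, Artemiou and Li [10] proved a corresponding statement for the hinge loss.

### 2.3. Irrelevant Features under Nonconvex Losses

If an unpenalized intercept $b$ is fitted, independent noise can be viewed as a random choice of $b$. Global minimizers then ignore it for any loss; compare the treatment of normal regressors in [9]. This argument does not apply to the CaENSVM. It also leaves open whether $b$ itself takes a spurious value, which Theorem 3 shows to be an equivalent problem.

Without an intercept, the closest results we know restrict the distribution of the signal. Chen et al. [11] proved that self-training removes Gaussian spurious features when the signal is a separated log-concave mixture and the initial classifier is accurate. They also observed that a small mass in the concave region of the loss can favor such features, and our counterexamples use this mechanism. Wang et al. [12] proved a quadratic bound on the gain from deleting noise weights in adversarial ramp fitting, with Gaussian signal and noise. We allow arbitrary signals and obtain necessary and sufficient conditions on the loss.

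## 3. Noise-Blind Losses

### 3.1. The Model

In this section a *loss* is any function $\varphi:\mathbb R\to[0,\infty)$ that is a difference of two convex functions of polynomial growth and satisfies $\varphi(m)<\varphi(0)$ for some $m>0$. Thus $\varphi''$ is a signed Radon measure. We write $\langle f,\mu\rangle=\int f\,d\mu$ and identify functions with densities.

A *problem* consists of a constant $c>0$, a random pair $(x,y)\in\mathbb R^p\times\{\pm1\}$, and a noise vector $z\in\mathbb R^q$. The vector $z$ is independent of $(x,y)$ and has the same law as $-z$. If $\varphi$ is unbounded, we take $x$ bounded and $z$ Gaussian. The population objectives with and without the noise features are

$$J(w,v)=\tfrac12\|w\|^2+\tfrac12\|v\|^2+c\,\mathbb E\varphi\big(y(w^Tx+v^Tz)\big),\qquad J_0(w)=J(w,0).$$

Both are continuous and coercive. The vector $yz$ has the law of $z$ and is independent of $(x,y)$. Hence $J$ depends on $(x,y)$ only through the law of $yx$.

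In all counterexamples, $p=q=1$ and $x=yS$, where $y$ is a fair sign independent of a bounded variable $S$. The classes are then balanced and the features are centered.

**Definition 1.** A loss is *noise-blind* if, in every problem with Gaussian $z$:

- (N1) every local minimizer of $J$ has $v=0$;
- (N2) if $w_0\ne0$ is a strict local minimizer of $J_0$, then $(w_0,0)$ is a local minimizer of $J$.

### 3.2. A Jensen Inequality by Random Rescaling

Consider the following inequality between measures:

$$(1-\alpha m^2)\,\varphi''+\beta m\,\varphi'\ \ge\ 0\qquad\text{for some }0\le\alpha\le\beta. \tag{3}$$

Convexity is the case $\alpha=\beta=0$. Given $\alpha$ and $\beta$, let $W$ be a Brownian motion and let $R$ solve

$$dR_t=\sqrt\alpha\,dW_t+\frac{\alpha+\beta/2}{R_t}\,dt,\qquad R_0=1.$$

If $\alpha=0$, then $R_t=\sqrt{1+\beta t}$. Otherwise $R/\sqrt\alpha$ is a Bessel process of dimension $3+\beta/\alpha\ge4$, which exists for all time and never reaches zero [13, Chapter XI]. Let $Z$ be standard normal and independent of $W$.

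**Lemma 1.** *Assume (3). For every $m\in\mathbb R$, every $\sigma>0$ and every stopping time $T\le\sigma^2$ of $W$,*

$$\mathbb E\,\varphi\!\left(\frac{m+\sqrt{\sigma^2-T}\,Z}{R_T}\right)\le\mathbb E\,\varphi(m+\sigma Z),\qquad \mathbb E R_T^{-2}\le1.$$

*In particular, $\mathbb E\varphi(m/R_{\sigma^2})\le\mathbb E\varphi(m+\sigma Z)$.*

*Proof.* For $r>0$ let $U(r,t)=\mathbb E\varphi((m+\sqrt tZ)/r)$. This function is continuous for $t\ge0$ and smooth for $t>0$. Let $g(\xi)$ be the density of $N(m/r,t/r^2)$. Then

$$2r^2U_t=\langle g,\varphi''\rangle,\qquad rU_r=-\langle g,\xi\varphi'\rangle,\qquad r^2U_{rr}=\langle g,\xi^2\varphi''+2\xi\varphi'\rangle.$$

These identities follow by differentiation for smooth $\varphi$, and by mollification in general. By Itô's formula, the drift of $U(R_t,\sigma^2-t)$ for $t<\sigma^2$ is

$$\frac\alpha2U_{rr}+\frac{\alpha+\beta/2}{r}U_r-U_t=-\frac1{2r^2}\big\langle g,(1-\alpha\xi^2)\varphi''+\beta\xi\varphi'\big\rangle\le0.$$

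The drift of $R_t^{-2}$ is $(\alpha-\beta)R_t^{-4}\le0$. Both processes are nonnegative and continuous on $[0,\sigma^2]$. Localization and Fatou's lemma give the two inequalities. □

The rescaling does not depend on $m$, so it can be applied to the weight vector. The second inequality says that it does not increase the ridge penalty on average.

### 3.3. Characterization

**Theorem 1.** *A loss is noise-blind if and only if it satisfies (3). In that case, in every problem with Gaussian $z$,*

$$J(w,v)\ \ge\ \min J_0+\tfrac12\|v\|^2\qquad\text{for all }(w,v). \tag{4}$$

*Proof.* Assume (3). Fix $(w,v)$ and put $\sigma^2=\operatorname{Var}(v^Tz)$. If $\sigma=0$, then $J(w,tv)=J_0(w)+\frac12t^2\|v\|^2$ for all $t$, which settles every assertion at this point. If $\sigma>0$, define

$$(w_t,v_t)=R_t^{-1}\big(w,\sqrt{1-t/\sigma^2}\;v\big),\qquad 0\le t\le\sigma^2.$$

Apply Lemma 1 with $m=yw^Tx$ and integrate over $(x,y)$. This gives

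$$\mathbb EJ(w_T,v_T)\le J(w,v)-\tfrac12\|v\|^2\Big(1-\mathbb E\big[(1-T/\sigma^2)R_T^{-2}\big]\Big)\le J(w,v). \tag{5}$$

Taking $T=\sigma^2$ proves (4).

Let $T_\epsilon$ be the exit time of $R$ from $(1-\epsilon,1+\epsilon)$. For (N1), take $T=\min\{T_\epsilon,\epsilon,\sigma^2\}$. Since $T>0$, the last inequality in (5) is strict. As $\epsilon\to0$, the point $(w_T,v_T)$ tends to $(w,v)$ uniformly. Hence $(w,v)$ is not a local minimizer.

For (N2), choose an open ball around $w_0$ on which $w_0$ is the only minimizer of $J_0$. Choose $\epsilon$ so that this ball contains $w_0/r$ whenever $|r-1|\le\epsilon$. Let $(w,v)$ be close to $(w_0,0)$, and take $T=\min\{T_\epsilon,\sigma^2\}$.

If $T=\sigma^2$, then $v_T=0$ and $w_T$ lies in the ball. Otherwise $(w_T,v_T)$ is close to one of the points $(w_0/(1\pm\epsilon),0)$, where $J>J_0(w_0)$. In both cases $J(w_T,v_T)\ge J_0(w_0)$. Thus (5) gives $J(w,v)\ge J_0(w_0)$.

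Conversely, assume (N2). Consider the convex cone

$$\mathcal C=\Big\{\big(\langle f,\varphi''\rangle,\ \langle f,m\varphi'\rangle,\ \langle f,m\varphi'-m^2\varphi''\rangle\big):\ f\in C_c^\infty(\mathbb R),\ f\ge0\Big\}.$$

Suppose some $f$ makes all three coordinates negative. Normalize $f$ to be the density of $S$, and put $c=-1/\langle f,m\varphi'\rangle$. Then $J_0$ is smooth near $1$, and

$$J_0'(1)=0,\qquad J_0''(1)=c\langle f,m^2\varphi''-m\varphi'\rangle>0.$$

For $z\sim N(0,\nu)$,

$$J(1,v)-J(1,0)=\tfrac12v^2\big(1+c\nu\langle f,\varphi''\rangle\big)+o(v^2). \tag{6}$$

For large $\nu$ this contradicts (N2).

Hence $\mathcal C$ misses the open negative orthant. By separation there are $a_0,a_1,a_2\ge0$, not all zero, with

$$(a_0-a_2m^2)\varphi''+(a_1+a_2)m\varphi'\ge0.$$

Recall that $\varphi'<0$ on a subset of $(0,\infty)$ of positive measure. This excludes $a_0=a_2=0$. If $a_0=0<a_2$, then $m^{-1-a_1/a_2}\varphi'(m)$ is nonincreasing on $(0,\infty)$ and somewhere negative. That forces $\varphi(m)\to-\infty$, which is impossible. So $a_0>0$, and division by $a_0$ gives (3). □

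**Corollary 1.**

*(a) A strictly decreasing loss is noise-blind if and only if $e^{\beta m^2/2}\varphi'(m)$ is nondecreasing for some $\beta\ge0$. The probit loss $\Phi(-m)$, with $\Phi$ the normal distribution function, is noise-blind. The sigmoid loss $1/(1+e^m)$ is not.*

*(b) The correntropy loss $1-\exp(-(1-m)^2/(2\rho^2))$, $\rho>0$, is noise-blind if and only if $\rho\ge1$.*

*Proof.* (a) If (3) holds with $\alpha>0$, then $\varphi$ is concave and strictly decreasing for $m>\alpha^{-1/2}$. This contradicts $\varphi\ge0$. With $\alpha=0$, (3) is the stated monotonicity. The probit loss satisfies it with $\beta=1$. The sigmoid loss is not convex, and for $\beta>0$ its product $e^{\beta m^2/2}\varphi'(m)$ tends to $-\infty$ as $m\to\infty$.

(b) If $\rho<1$, then $\varphi''(0)<0$, so (3) fails near $0$. If $\rho\ge1$, then

$$(1-m^2)\varphi''+2m\varphi'=\rho^{-4}(1-m)^2(\rho^2-1+m^2)\,e^{-(1-m)^2/(2\rho^2)}\ge0.\qquad□$$

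## 4. Properties of CaENSVM

From now on $\varphi=\min\{\psi,s\}$. This loss is bounded, so the law of $(x,y)$ is unrestricted.

### 4.1. Noise Insensitivity

#### 4.1.1. Gaussian Noise Features

For $b>1$ let $D(b)=b(\theta b-d)+1-\theta$, which is positive. Set $\kappa=1$ if $\tau=0$, and otherwise set

$$\kappa=\max\Big\{1,\ \sup_{1<b<B}\frac{\theta(b^2-1)}{D(b)}\Big\}.$$

We have

$$D(b)-\theta(b^2-1)=1-db,\qquad 2D(b)-\theta(b^2-1)=\theta(b-1)^2+2(1-\theta)(b+1).$$

Therefore $1\le\kappa\le2$, and $\kappa=1$ whenever $\theta\le1/2$.

**Theorem 2.** *For any $\theta,\tau\in[0,1]$ and $s>0$, the following are equivalent.*

*(a) The CaEN loss is noise-blind.*

*(b) In every problem with Gaussian $z$, every global minimizer of $J$ has $v=0$.*

*(c) The parameters satisfy*

$$\theta(A^2-1)\ \ge\ \kappa(1-\theta). \tag{7}$$

*If $\theta\le1/2$ or $\tau=0$, then (7) is equivalent to*

$$s\ \ge\ s_G(\theta):=\frac{3-\theta}2+\frac1{\sqrt\theta},\qquad s_G(0)=\infty.$$

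*Proof.* When $\kappa=1$, (7) reads $\theta A^2\ge1$, and (1) gives the last assertion. Clearly (a) implies (b).

*(c) implies (a).* Inequality (7) forces $\theta>0$ and $A\ge1$. Put $k=1+\kappa(1-\theta)/\theta$, so that $1\le k\le A^2\le B^2$. By (2), the measure $(k-m^2)\varphi''+\kappa m\varphi'$ has nonnegative atoms. Its density vanishes outside $(-A,B)$ and equals

$$\theta(1-m)\big(k-(\kappa-1)m\big)\ \text{ on }(-A,1),\qquad \tau\big(\kappa D(m)-\theta(m^2-1)\big)\ \text{ on }(1,B).$$

The first expression is nonnegative because $0\le\kappa-1\le1\le k$. The second is nonnegative by the definition of $\kappa$. Thus (3) holds with $\alpha=1/k$ and $\beta=\kappa/k$.

*(b) implies (c).* Suppose (7) fails. We first fix the scale of $w$ with one or two atoms, and then add a small mass at the cap.

*Step 1.* We construct $\lambda>0$ and a finite positive measure $\pi$, supported on at most two points of $(\max\{-A,0\},B)\setminus\{1\}$, such that

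$$H(w)=\tfrac\lambda2w^2+\int\varphi(wm)\,d\pi(m)$$

has the unique global minimizer $w=1$ and satisfies

$$H''(1)=\lambda+\int m^2\varphi''\,d\pi\ >\ A^2\int\varphi''\,d\pi. \tag{8}$$

In each case below, $\lambda=-\int m\varphi'\,d\pi$. Let $\tilde H$ be $H$ with $\psi$ in place of $\varphi$. Then $\tilde H$ is strictly convex, is minimized at $1$, and has $\tilde H(1)=H(1)$. For uniqueness it is therefore enough to show that $H(w)\le H(1)$ forces $wm\in(-A,B)$ at every atom $m$.

*Case 1: $A\ge1$ and $\theta A^2<1$.* Choose $a\in(\theta A^2,1)$, and let $\pi=\delta_a$ and $\lambda=a(1-\theta a)$. Then $H''(1)=a>\theta A^2$, which is (8). Also $H(1)\le\tilde H(0)\le1<s$, so $H(w)\le H(1)$ forces $\varphi(wa)<s$.

In the other two cases take a small $\epsilon>0$ and

$$a=1-\epsilon,\qquad\lambda=\epsilon,\qquad\pi=\omega\delta_a+\delta_b,\qquad\omega=\frac{\epsilon+\tau b(\theta b-d)}{a(1-\theta a)}.$$

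*Case 2: $A\ge1$ and $\theta A^2\ge1$.* The failure of (7) gives $0<\theta<1$, $\kappa>1$ and $\tau>0$. It also gives a point $b\in(1,B)$ with $A^2<1+(1-\theta)(b^2-1)/D(b)$. As $\epsilon\to0$, we have $\omega+\tau\to\tau D(b)/(1-\theta)$. Hence

$$\frac{H''(1)}{\int\varphi''\,d\pi}\longrightarrow1+\frac{(1-\theta)(b^2-1)}{D(b)}>A^2.$$

Moreover $H(1)\to\psi(b)<s$. For small $\epsilon$, the inequality $H(w)\le H(1)$ therefore forces $wb\in(-A,B)$. This interval contains $0$, so it also contains $wa$.

*Case 3: $|A|<1$.* Take $b=1+\epsilon$. For small $\epsilon$ both atoms exceed $|A|$, which gives (8). Since $\theta b-d=1-\theta a\ge\epsilon$, the weight $\omega$ stays bounded, and so $H(1)\to0$. Thus $H(w)\le H(1)$ forces $1-o(1)\le wb<B$. Both $wa$ and $wb$ then lie in $(-A,B)$.

*Step 2.* By (8), we can choose $\gamma>\int\varphi''\,d\pi$ with $A^2\gamma<H''(1)$. Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. For small $\zeta>0$ put

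$$f_\zeta(m)=\frac{\gamma}{1+\theta A}\,\chi\Big(\frac{m+A}\zeta\Big),\qquad\pi_\zeta=\pi+f_\zeta\,dm,\qquad\lambda_\zeta=\lambda-\langle f_\zeta,m\varphi'\rangle=\lambda+O(\zeta).$$

Define $H_\zeta$ from $(\lambda_\zeta,\pi_\zeta)$ as before. Then $H_\zeta'(1)=0$. For $w$ near $1$, (2) gives

$$\frac{d^2}{dw^2}\int\varphi(wm)f_\zeta(m)\,dm=w^{-3}\int\xi^2f_\zeta(\xi/w)\,\varphi''(d\xi)\ge-\gamma A^2w^{-3}.$$

So for all small $\zeta$, the function $H_\zeta$ is strictly convex on one fixed neighborhood of $1$. Also $H_\zeta\to H$ locally uniformly, and $H_\zeta(w)\ge\lambda w^2/4$. Hence $1$ is the unique global minimizer of $H_\zeta$ for small $\zeta$. On the other hand,

$$\int\varphi''\,d\pi+\langle f_\zeta,\varphi''\rangle=\int\varphi''\,d\pi-\gamma+O(\zeta)<0.$$

Let $S$ have law $\pi_\zeta/\pi_\zeta(\mathbb R)$ and put $c=\pi_\zeta(\mathbb R)/\lambda_\zeta$, so that $J_0=H_\zeta/\lambda_\zeta$. Expansion (6) extends to this law, because $\varphi$ is bounded and is a polynomial near each atom. For $z\sim N(0,\nu)$ with $\nu$ large, we obtain

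$$\operatorname{argmin}J_0=\{1\},\qquad J(1,v)\le J(1,0)-v^2\quad\text{for all small }v. \tag{9}$$

Thus $\min J<\min J_0$, and every global minimizer of $J$ has $v\neq0$. □

**Remark 1.** Giving the two features equal variance does not prevent the failure. Take $\nu>\mathbb ES^2$. Mix into $S$ an atom of probability $\eta$ at a remote negative point, placed so that $\mathbb ES^2=\nu$, and replace $c$ by $c/(1-\eta)$. The added term in $J$ is uniformly $O(\eta)$. It equals its largest possible value when $v=0$ and $w$ is near $1$. So (9) persists for small $\eta$.

Without the quadratic term, the noise weight can decide almost every prediction.

**Corollary 2.** *Let $\theta=0$, with any $\tau$ and $s$; this includes every ramp loss. For each $\eta\in(0,1/2)$ there is a problem with one signal feature and one Gaussian noise feature such that:*

- *every global minimizer of $J_0$ has misclassification probability at most $\eta$;*
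- *every global minimizer of $J$ has misclassification probability at least $1/2-\eta$.*

*Proof.* Start from a problem satisfying (9). Keep $S$ with probability $\eta$, and otherwise replace it by a small constant $\epsilon>0$. Replace $c$ by $c/\eta$. The new objective is

$$J^\epsilon(w,v)=J(w,v)+\frac{c(1-\eta)}\eta\,\mathbb E\varphi(\epsilon w+vz).$$

For $\theta=0$ the loss is bounded and is concave on $(-\infty,1]$. Hence $\mathbb E\varphi(vz)\le\varphi(0)+o(v^2)$. By (9), all global minimizers of $J^0$ have $v\ne0$, while $J^0(\cdot,0)$ is minimized only at $1$.

As $\epsilon\to0$, we have $J^\epsilon\to J^0$ locally uniformly, and all minimizers stay in a fixed ball. So for small $\epsilon$ the noise-free minimizers have $w>0$, and their error is at most $\eta$. The minimizers of $J^\epsilon$ have $|w|$ bounded and $|v|$ bounded away from zero. Their error is at least

$$(1-\eta)\,\Phi\Big(-\frac{\epsilon|w|}{|v|\sqrt\nu}\Big),$$

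which tends to $(1-\eta)/2>1/2-\eta$. □

#### 4.1.2. Symmetric Noise Features and the Intercept

For non-Gaussian noise, the Bessel process is replaced by a two-point rescaling.

**Lemma 2.** *Let $s\ge\max\{4,s_G(\theta)\}$ and $\tau\in[0,1]$. For each $h>0$ there are $t_-,t_+>0$ with $t_-^2+t_+^2\le2$ such that*

$$\varphi(t_-m)+\varphi(t_+m)\le\varphi(m-h)+\varphi(m+h)\qquad\text{for all }m. \tag{10}$$

*Proof.* **The case $h\ge1$.** Take $t_-=t_+=t=1/(1+h)\le1/2$, and put $u=1+h-m$. Then (10) reads

$$2l_{CaEN}(tu)\le l_{CaEN}(u)+l_{CaEN}(u-2h).$$

If $l_{aEN}(u)\le s$, convexity gives $2l_{aEN}(tu)\le l_{aEN}(u)$, which suffices. If $l_{aEN}(u)>s$ and $u<0$, the right side is $2s$. The same holds if $u-2h\ge A+1$.

It remains to treat $u>A+1>u-2h$. Put $u'=(u-2h)_+$. Then $0<tu\le tu'+2(1-t)$. Since $l_{aEN}(2)=2$, convexity gives

$$2l_{aEN}(tu)\le l_{aEN}(u')+4\le l_{CaEN}(u-2h)+s.$$

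**The case $0<h<1$.** By (1), the hypothesis says that

$$\theta A^2\ge1,\qquad\theta(A^2-1)\ge2(3-A). \tag{11}$$

In particular $A\ge2\sqrt2-1>1.8$. Let $j=1$ if $\theta\le1/2$ and $j=2$ otherwise. Define

$$M=\max\{A-h,1+h\},\qquad a=\frac hM,\qquad t_-=1-a,\qquad t_+=\min\Big\{1+a-ja^2,\ \frac A{1+h}\Big\}.$$

Then $a\le1/2$ and $1/(1+h)\le t_-\le t_+\le1+a\le 1+h$. Also $t_-^2+t_+^2\ge1$, because either $t_+\ge1$ or $t_-^2+t_+^2\ge(1+A^2)/4$.

Put $e=2-t_--t_+$, so that $e\ge ja^2$. Then

$$\Delta:=2-t_-^2-t_+^2=2(e-a^2)+e(t_+-t_-)\ge0,$$

and $\Delta\ge e$ if $j=2$.

*Step 1.* We claim that

$$e(1-h)\le\theta h^2. \tag{12}$$

Suppose first that $e=ja^2$. It suffices to prove $j(1-h)\le\theta(A-h)^2$. If $A\ge2$, this follows from $(A-h)^2\ge A^2(1-h)$ and $\theta A^2\ge j$. If $A<2$, it follows from $(A-h)^2\ge4(A-1)(1-h)$, since (11) gives $\theta(A-1)>2/3$.

Otherwise $A<1+2h$ and $e=(1+2h-A)/(1+h)$. Put $r=3-A$, which lies in $(0,4/3)$. Since $A^2-1<4h(1+h)$, (11) gives $\theta h^2(1+h)\ge rh/2$. So it suffices to prove

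$$\big(r-2(1-h)\big)(1-h)\le rh/2,\quad\text{that is,}\quad r(2-3h)\le4(1-h)^2.$$

This holds because $2-3h\le3(1-h)^2$ for all $h$.

*Step 2.* We prove (10) with $\psi$ in place of $\varphi$. Write $\psi=\Lambda+\tau\Gamma$, where

$$\Lambda(m)=\tfrac\theta2(1-m)_+^2+(1-\theta)(1-m)_+,\qquad\Gamma(m)=\Lambda(2-m).$$

For a function $F$, let $G_F(m)=F(m-h)+F(m+h)-F(t_-m)-F(t_+m)$. We show that $G_\Lambda\ge0$ on three ranges.

- For $m\le1-h$, all four arguments are at most $1$. So $G_\Lambda=\frac\theta2\Delta m^2-em+\theta h^2$, which is nonnegative by (12).
- For $m\ge1/t_+$, we have $\Lambda(t_+m)=0$. Also $t_-m\ge\min\{m-h,1\}$, so $\Lambda(t_-m)\le\Lambda(m-h)$.
- Between these ranges, $G_\Lambda''=\theta(1-t_-^2-t_+^2)\le0$, and $G_\Lambda$ is nonnegative at both endpoints.

Next consider $G_\Gamma$. It is clearly nonnegative for $m\le0$. Suppose $m>0$ and $t_+m\le m+h$. Then the maximum and the sum of $(t_-m,t_+m)$ are at most those of $(m-h,m+h)$. Since $\Gamma$ is convex and nondecreasing, $G_\Gamma\ge0$.

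In the remaining case $m>h/a\ge1+h$, so all four arguments are at least $1$, and

$$G_\Gamma=\tfrac\theta2\Delta m^2-d\,e\,m+\theta h^2.$$

This is nonnegative if $d\le0$. If $d>0$, then $j=2$, so $\Delta\ge e$. Using $d\le\theta$ and (12),

$$G_\Gamma\ge\theta\big(e(m^2/2-m)+h^2\big)\ge\theta\big(h^2-e(1-h^2)/2\big)\ge0.$$

*Step 3.* We restore the cap. If both $m\pm h$ lie in $[-A,B]$, then (10) follows from Step 2 and $\varphi\le\psi$.

If $m+h>B$, then $m>A+2-h\ge M$, so $1\le t_-m\le m-h$. Hence $\varphi(t_-m)\le\varphi(m-h)$, while $\varphi(t_+m)\le s=\varphi(m+h)$.

Finally let $m-h<-A$, so that $\varphi(m-h)=s$. If $m\le-M$, then $m+h\le t_-m\le0$. Hence $\varphi(t_-m)\le\varphi(m+h)$, which suffices.

Otherwise $M=1+h$ and $m\in[-1-h,h-A]$. On this interval $\varphi(m+h)=\psi(m+h)$, and the function

$$s+\psi(m+h)-\psi(t_-m)-\psi(t_+m)$$

has second derivative $\theta(1-t_-^2-t_+^2)\le0$. At $m=h-A$ it is nonnegative by Step 2. At $m=-1-h$ it is nonnegative because $t_-m=m+h$ and $-A\le t_+m\le0$. So it is nonnegative throughout, and (10) follows. □

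Call the data *sign-symmetric* if $(x,y)$ and $(-x,-y)$ have the same law. Such data are centered and balanced, and a convex loss needs no intercept for them. Write

$$I(w,b)=\tfrac12\|w\|^2+c\,\mathbb E\varphi\big(y(w^Tx+b)\big).$$

**Theorem 3.** *For $\theta\in[0,1]$ and $s>0$, the following are equivalent.*

*(a) $s\ge\max\{4,s_G(\theta)\}$.*

*(b) For every $\tau$, every $c$ and all sign-symmetric data, $I$ has a global minimizer with $b=0$.*

*(c) For every $\tau$ and every problem, inequality (4) holds.*

*(d) For every $\tau$ and every problem, all global minimizers of $J$ have $v=0$.*

*Proof.* *(a) implies (b).* For sign-symmetric data, $y$ is a fair sign independent of $yx$. For $b\neq0$, Lemma 2 with $h=|b|$ gives

$$I(w,b)\ge\tfrac12\big(J_0(t_-w)+J_0(t_+w)\big)\ge\min J_0.$$

*(b) implies (c).* Multiplying $(x,y)$ by an independent fair sign makes the data sign-symmetric and leaves $J$ unchanged. Then

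$$J(w,v)-\tfrac12\|v\|^2=\mathbb E\,I(w,v^Tz)\ge\min J_0.$$

Clearly (c) implies (d).

*(d) implies (a).* Take $\tau=0$. Theorem 2 gives $s\ge s_G(\theta)$. Suppose that $s<4$, so that $\varphi(-1)=\min\{2,s\}>s/2$. Choose $r\in(0,1)$ close to $1$ and $h>1$ large, so that

$$s':=\varphi\Big(-r\,\frac{h-1}{h+1}\Big)>\frac s2.$$

Let $S=1+h$ with probability $1-\eta$ and $S=1-h$ with probability $\eta$. Choose $\eta>0$ so small that $(1-\eta)\varphi(r)\ge\eta s'$.

If $w(1+h)<r$, the first atom contributes at least $\eta s'$ to $\mathbb E\varphi(wS)$. Otherwise the second atom does. Hence $\min J_0\ge c\eta s'$.

Now let $z$ be a fair sign and take $(w,v)=(1,h)$. The only margin with positive loss is $1-2h$, which has probability $\eta/2$. Thus $J(1,h)\le\frac12(1+h^2)+c\eta s/2$. For large $c$ this is less than $\min J_0$, contradicting (d). □

**Remark 2.** If $\theta\le0.15$, then $s_G(\theta)\ge4$. Theorems 2 and 3 then give the exact threshold for symmetric noise at each individual $\tau$. For larger $\theta$, the value $\max\{4,s_G(\theta)\}$ is exact at $\tau=0$ and as a bound uniform in $\tau$. We do not determine the best value for a fixed $\tau>0$ when $s_G(\theta)<4$.

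### 4.2. Bayes Rule

The Bayes rule analysis in [7] minimizes over all measurable functions without a penalty. Theorem 2 gives a result for the penalized linear classifier itself. It also gives a conclusion of Li–Duan type with neither convexity nor an intercept.

**Corollary 3.** *Assume (7), and let $w^*$ be a unit vector. Suppose that one of the following holds.*

*(i) $x\sim N(0,I_p)$ and $\operatorname{Prob}(y=1\mid x)=P(x^Tw^*)$, where $P(t)-1/2$ has the sign of $t$.*

*(ii) $y$ is a fair sign and $x\mid y\sim N(y\mu w^*,I_p)$ with $\mu>0$.*

*Then, for every $c>0$, every local minimizer of the population CaENSVM objective is a multiple of $w^*$. Every global minimizer is a positive multiple of $w^*$, and so gives the Bayes classifier.*

*Proof.* Put $\xi=x^Tw^*$. In both models, the component of $x$ orthogonal to $w^*$ is centered Gaussian and independent of $(\xi,y)$. After a rotation, (N1) gives the first assertion.

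In model (ii), the conditional probability $P(\xi)=1/(1+e^{-2\mu\xi})$ also has the sign property in (i). Let $J_0(t)$ be the objective at $tw^*$. For $m>0$ we have $\varphi(-m)\ge\varphi(m)$, with strict inequality for small $m$. Hence, for $t>0$,

$$J_0(-t)-J_0(t)=c\,\mathbb E\Big[|2P(\xi)-1|\big(\varphi(-t|\xi|)-\varphi(t|\xi|)\big)\Big]>0.$$

Finally, $J_0'(0)=-c\,\mathbb E[y\xi]<0$, so $t=0$ is not a minimizer. □

### 4.3. Finite-Sample Bound

**Corollary 4.** *Suppose that $z$ is Gaussian and (7) holds, or that $z$ is symmetric and $s\ge\max\{4,s_G(\theta)\}$. Let $V=\mathbb E(\|x\|^2+\|z\|^2)<\infty$. Let $(\hat w,\hat v)$ be a measurable global minimizer of the CaENSVM objective on $n$ independent samples. Then*

$$\mathbb E\|\hat v\|^2\le4c(1+\theta A)\sqrt{\frac{2cV}n}.$$

*Proof.* Let $J_n$ be the empirical objective. Since $J_n(0,0)\le c$, its minimizers lie in the ball of radius $\sqrt{2c}$. The loss is Lipschitz with constant $1+\theta A$. Indeed, the squared slopes at $-A$ and $B$ are $(1-\theta)^2+2\theta s$ and $\tau^2(1-\theta)^2+2\tau\theta s$, and the first is at least the second.

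By symmetrization and contraction [14, Chapter 26], an $L$-Lipschitz loss of linear predictors of norm at most $r$ has expected one-sided uniform deviation at most $2Lr\sqrt{V/n}$. Also $\mathbb EJ_n(\hat w,\hat v)\le\min J\le\min J_0$. Therefore

$$\mathbb EJ(\hat w,\hat v)-\min J_0\le2c(1+\theta A)\sqrt{2cV/n}.$$

Inequality (4) completes the proof. □

**Remark 3.** In a problem satisfying (9), the uniform law of large numbers keeps $|\hat v|$ bounded away from zero with probability tending to one. Replacing every $z_i$ by $-z_i$ preserves the law of the sample and reverses the sign of $\hat v$. If ties are broken symmetrically, two independent samples therefore give opposite signs with probability tending to $1/2$. When (7) fails, the CaENSVM can thus remain unstable under resampling at arbitrarily large sample sizes.

## 5. Numerical Values of the Thresholds

Table 1 evaluates the formulas above; no simulation is involved. One entry needs a further calculation. For $\theta=0.9$ and $\tau>0$,

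$$\tfrac97D(b)-\theta(b^2-1)=\tfrac9{35}(b-2)^2.$$

Hence $\kappa=9/7$ whenever $A\ge1$, and (7) becomes $A^2\ge8/7$.

**Table 1.** The smallest cap $s$ for which noise features are always ignored, to three decimals.

| $\theta$ | Gaussian noise, $\tau=0$ | Gaussian noise, any $\tau>0$ | Symmetric noise, all $\tau$ |
|---|---|---|---|
| 0 | none | none | none |
| 0.1 | 4.612 | 4.612 | 4.612 |
| 0.5 | 2.664 | 2.664 | 4 |
| 0.9 | 2.104 | 2.133 | 4 |
| 1 | 2 | 2 | 4 |

The experiments in [7] use $s\in\{1,1.5,2\}$ and $\theta\in\{0.1,0.5,0.9\}$. Every point of that grid violates (7). This is a worst-case statement and does not contradict the accuracies reported there. The choice $s=5$ meets the condition of Theorem 3 for all three values of $\theta$, and the loss remains bounded.

## 6. Conclusion

A bounded loss can ignore Gaussian noise features under every data distribution, and inequality (3) says exactly when it does. Within the CaEN family, this requires the quadratic part of the elastic net and a cap above an explicit level. The ramp loss fails at every truncation level. For general symmetric noise, and for omitting the intercept, the sharp level uniform in $\tau$ is $\max\{4,(3-\theta)/2+\theta^{-1/2}\}$.

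Two questions remain open here. One is the symmetric-noise threshold for a fixed $\tau>0$ in the range of Remark 2. The other is a finite-sample bound for the critical points returned by the difference-of-convex algorithm of [7], since Corollary 4 covers only global minimizers.
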